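# Robust Gaussian Covariance Determinant Estimation: Polynomial-Time Rates and Nearly Matching Low-Degree Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The log-determinant of an $M\times M$ covariance matrix is estimated from $N\ge 10M$ zero-mean complex Gaussian vectors, of which an adversary replaces a fraction $\varepsilon\le 1/10$. With unlimited computation, the minimax error has order $\sqrt{M/N}+\varepsilon\sqrt M$. The main results assume eigenvalues in a known fixed positive range and $\varepsilon N$ at least a large multiple of $M$. Up to logarithmic factors, a polynomial-time estimator attains the minimax error plus $\varepsilon^2M^2/N$, and polynomial tests of logarithmic degree cannot improve on this extra term when it dominates. The resulting threshold is $N\approx\varepsilon M^{3/2}$. The lower bound is unconditional for such tests and is only evidence for general algorithms. Under the same assumptions, estimating the Hadamard ratio is an equivalent problem.**

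***Index Terms*—Covariance Determinant, Gaussian Entropy, Adversarial Contamination, Hadamard Ratio, Sum of Squares, Low-Degree Polynomials, Jacobi Ensemble.**

## I. INTRODUCTION

Gaussian entropy, mutual information and generalized coherence depend on a covariance matrix only through determinants. De Cabrera, Riba and Vázquez [1] proposed estimating a determinant robustly without first estimating the matrix. They analyzed a kernel method in the univariate case and left robust generalized coherence open. Their proposal raises a question that only appears in many dimensions: when there are outliers, how much easier is the determinant than the matrix?

Without outliers, the log-determinant can be estimated with error of order $\sqrt{M/N}$ when $N\ge 2M$ [2]. With outliers, the theory has concentrated on the whole matrix [3], [4], [5]. A relative Frobenius error of order $M/\sqrt N+\varepsilon$ guarantees only $M^{3/2}/\sqrt N+\varepsilon\sqrt M$ for the log-determinant. Efficient estimation in spectral norm meets a barrier near $N=\varepsilon^2M^2$ [6], [7]. Asking for a single number does not always help. For fixed $\varepsilon$, robustly testing whether the covariance is the identity, at constant Frobenius distance, takes order $M^2$ samples [8]. Robust testing of a mean is treated in [9].

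In this paper, the determinant is shown to have a threshold of its own, at $N\approx\varepsilon M^{3/2}$, for well-conditioned covariances and at least a large multiple of $M$ outliers. Above it, a polynomial-time estimator is minimax optimal up to logarithms. Polynomially far below it, the optimal error is still attained by exhaustive search, but low-degree tests cannot resolve much larger differences.

Both sides come from the effect of deleting samples on the whitened scatter matrix. The first three spectral moments of this perturbation can be certified accurately enough, which gives the estimator. An adversary can match those three moments and hide a change of determinant in the higher ones, which gives the lower bound.

## II. CONTAMINATION MODEL AND STATISTICAL LIMIT

Let $x_1,\dots,x_N$ be i.i.d. $\mathcal{CN}(0,\Sigma)$, and let $\theta=\log\det\Sigma$. An adversary who knows $\Sigma$ and the samples replaces at most $k=\varepsilon N$ of them. The result $y_1,\dots,y_N$ is observed. Throughout,
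$$M\le N/10,\qquad k\le N/10,$$
and $M$ exceeds an absolute constant. For $\kappa\ge4$, let
$$\mathcal S_\kappa=\{\Sigma:\kappa^{-1}I\preceq\Sigma\preceq I\}.$$
The symbols $c,C$ denote positive absolute constants, $C_\kappa$ depends only on $\kappa$, and $L$ denotes a factor $C(\log N)^C$. All may change between occurrences.

For a set $A$ of $n\ge M$ indices, define
$$F_y(A)=\log\det\sum_{i\in A}y_iy_i^H-\sum_{j=0}^{M-1}\psi(n-j),$$
where $\psi$ is the digamma function. Set $F_y(A)=0$ if the matrix is singular. With $s=\lfloor N/10\rfloor$ and $\gamma=18\sqrt M/s$, let
$$T_{p,q}(y)=\min_{\#J\le p}\ \max_{\substack{\#J'\le q\\ J'\cap J=\emptyset}}\Big[F_y\big((J\cup J')^c\big)+\gamma(\#J-\#J')\Big].\tag{1}$$
This is a two-sided, penalized relative of the minimum covariance determinant [10]. Optimization over subsamples is also used to control sensitivity in [11]. It provides the following benchmark (see Appendix VII-1).

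**Theorem 1.** *Let $\hat\theta_0=T_{2s,2s}(y)-\mathbb E_{\Sigma=I}T_{2s,2s}(x)$. For every $\Sigma\succ0$ and every adversary, with probability at least $0.9$,*
$$|\hat\theta_0-\theta|\le C\big(\sqrt{M/N}+\varepsilon\sqrt M\big).\tag{2}$$
*No estimator has this guarantee with a sufficiently small constant in place of $C$, even on $\mathcal S_4$.*

Direct evaluation of (1) takes exponential time.

## III. DETERMINANT ESTIMATION IN POLYNOMIAL TIME

### A. Semidefinite estimator

The sum-of-squares framework for robust estimation is used [12]. Given polynomial constraints, $f\ge0$ is called *provable* if, modulo the equality constraints, $f$ is a sum of terms, each a square times a product of inequality constraints. All degrees are bounded by an absolute constant. A *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on polynomials of that degree which is nonnegative on provable polynomials and has $\tilde{\mathbb E}1=1$. For a feasible, bounded system of polynomial size, one can be found by semidefinite programming in polynomial time.

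Let $S=N^{-1}\sum_i x_ix_i^H$ and $u_i=(NS)^{-1/2}x_i$, so that $\sum_i u_iu_i^H=I$. A deletion of samples is described by variables satisfying
$$d_i^2=d_i,\qquad \sum_i d_i\le2k.\tag{3}$$
Put $t=N^{-1}\sum_i d_i$ and $E=\sum_i d_iu_iu_i^H-tI$. The following result is proved in Appendix VII-2.

**Lemma 1.** *Let $k\ge M$ and $\eta=L(\varepsilon\sqrt M+\varepsilon^2M^2/N)$. With probability at least $0.99$, the following are provable from (3):*
$$|\operatorname{tr}E|\le\eta,\qquad \Big|\operatorname{tr}E^2-t(1-t)\frac{M^2}{N}\Big|\le\eta,\qquad |\operatorname{tr}E^3|\le\eta.\tag{4}$$

The estimator uses variables $b_i$, vectors $u_i'$ and a Hermitian matrix $\Lambda$, with $S'=\Lambda^2$. The constraints are:

1. $b_i^2=b_i$ and $\sum_i b_i\le k$.
2. $(1-b_i)(y_i-\sqrt N\Lambda u_i')=0$ and $\sum_i u_i'u_i'^H=I$.
3. $I/(4\kappa)\preceq S'\preceq4I$, encoded with slack matrices of the form $BB^H$.
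4. The vectors $u_i'$ admit proofs of (4) from (3). As in [12], the coefficients of those proofs are further variables.

Given a pseudo-expectation, let $\bar S=\tilde{\mathbb E}S'$ and
$$\hat\theta_1=\log\det(N\bar S)-\frac12\tilde{\mathbb E}\operatorname{tr}\big[(\bar S^{-1}S'-I)^2\big]-\sum_{j=0}^{M-1}\psi(N-j).\tag{5}$$
The middle term corrects for the uncertainty that remains about the matrix.

### B. Filtered entropy estimator

For fixed $\varepsilon$, a simpler method suffices. It combines the standard spectral filter [5], [14] with a median of estimated negative log-likelihoods. Let $v=1+M^2\log M/N$, and let $C_1$ be a large constant.

1. Set $w_i=1$ if $\|y_i\|^2\le2M$, and $w_i=0$ otherwise.
2. With $\bar w_i=w_i/\sum_jw_j$, form $S_w=\sum_i\bar w_iy_iy_i^H$ and $z_i=S_w^{-1/2}y_i$.
3. Find the Hermitian $B$ with $\|B\|_F=1$ maximizing $\sigma^2=\sum_i\bar w_i\tau_i$, where $\tau_i=(z_i^HBz_i-\operatorname{tr}B)^2$. This is an eigenvector problem.
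4. If $\sigma^2>C_1v$, multiply each $w_i$ by $1-\tau_i/\max_{w_j>0}\tau_j$ and return to step 2.
5. Output $\hat\theta_2=\operatorname{median}_i\big(\log\det S_w+\|z_i\|^2-M\big)$.

Each pass sets a weight to zero, so there are at most $N$ passes.

## IV. PERFORMANCE ANALYSIS

### A. Accuracy

**Theorem 2.** *Let $\Sigma\in\mathcal S_\kappa$. Against every adversary, each of the following holds with probability at least $0.9$.*

*(a) If $k\ge M$, the polynomial-time estimator (5), which uses $k$ and $\kappa$, satisfies*
$$|\hat\theta_1-\theta|\le C_\kappa L\Big(\sqrt{\frac MN}+\varepsilon\sqrt M+\frac{\varepsilon^2M^2}{N}\Big).\tag{6}$$

*(b) The filtered estimator satisfies*
$$|\hat\theta_2-\theta|\le C\sqrt M+C\Big(1+\frac{M^2\log M}{N}\Big)\log(\kappa M).\tag{7}$$

The proofs are in Appendices VII-3 and VII-4.

### B. Lower bound for polynomial tests

The last term of (6) is absent from (2). The next result, proved in Appendices VII-5 to VII-8, shows that low-degree tests cannot remove it.

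**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Consider any sequence of parameters with $C_0M\le k\le N/10$ and $\kappa\ge4$, and positive integers $r,D$ such that*
$$r\to\infty,\qquad \varrho D^5\to0,\qquad\text{where }\ \varrho=\frac{rN}{\varepsilon^2M^2}.$$
*There are two laws $\mathbb P_0,\mathbb P_1$ for the observations, each generated from a random $\Sigma$, and a number $\theta_*$, such that:*

*(i) No sample is replaced under $\mathbb P_0$, and at most $k$ are replaced under $\mathbb P_1$.*

*(ii) With probability tending to one, $\Sigma\in\mathcal S_\kappa$ under both laws, $\theta\ge\theta_*$ under $\mathbb P_0$, and $\theta\le\theta_*-cr\log\kappa$ under $\mathbb P_1$.*

*(iii) Eventually, every real polynomial $f$ of degree at most $D$ in the real and imaginary parts of the observations satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le C(\varrho D^5)^{1/4}\sqrt{\operatorname{Var}_0f}.\tag{8}$$

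An estimator with error below one third of the gap in (ii) would distinguish the two laws. By (8), no polynomial of degree $D$ separates them by even a fixed fraction of its standard deviation.

This is the usual low-degree criterion for computational hardness [15]. It is not a lower bound for all polynomial-time algorithms, and its predictions fail in some models [16]. The outliers in Theorem 3 also depend on the clean samples, so the theorem does not cover the independent additive outliers of [1].

### C. Threshold effect

Fix $\kappa$ and let $k\ge C_0M$. If $N\ge\varepsilon M^{3/2}$, then (6) equals the minimax error up to logarithms.

If $N\le\varepsilon M^{3/2}$, then $\varepsilon\ge M^{-1/4}$. The minimax error has order $\varepsilon\sqrt M$, and $\varepsilon^2M^2/N\ge M^{1/4}$. Theorem 3 with polylogarithmic $D$ therefore matches (6) up to logarithms. If moreover $N\le\varepsilon M^{3/2-a}$ for a fixed $a>0$, degree $M^{a/10}$ cannot resolve a gap of order $M^{a/4}$ times the minimax error.

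For fixed $\varepsilon$, the number of samples needed for error $\sqrt M$, up to logarithms, is as follows.

| Method | Samples |
|---|---|
| Exhaustive search | $M$ suffice |
| Polynomial time | $M^{3/2}$ suffice |
| Low-degree tests | $M^{3/2}$ are necessary |
| Plug-in bound from Frobenius error | $M^2$ suffice |

For fixed $\varepsilon$, (7) and Theorem 3 also agree on the factor $\log\kappa$.

## V. GENERALIZED COHERENCE

The negative logarithm of the population Hadamard ratio is
$$h=\sum_j\log\Sigma_{jj}-\theta.$$
The diagonal term creates no further difficulty (see Appendix VII-9).

**Proposition 1.** *For $\Sigma\in\mathcal S_\kappa$, with $k$ and $\kappa$ known, $\sum_j\log\Sigma_{jj}$ can be estimated in polynomial time within $C_\kappa L(\sqrt{M/N}+\varepsilon\sqrt M)$, with probability at least $0.99$.*

An estimator of either $h$ or $\theta$ thus yields one of the other at this additional cost. For $k\ge M$, $h$ can be estimated in polynomial time at the rate (6). Below the threshold, and for $k\ge C_0M$, improving that rate by a power of $M$ would distinguish the laws of Theorem 3.

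## VI. CONCLUSIONS

Robust estimation of a covariance determinant has been separated from robust estimation of the matrix. For well-conditioned covariances and $C_0M\le k\le N/10$, a polynomial-time estimator and a low-degree lower bound meet, up to logarithms, at an excess error $\varepsilon^2M^2/N$. The same trade-off governs the Hadamard ratio. The computational rate with fewer than $M$ outliers, and with outliers independent of the clean samples, is not determined here.

## VII. APPENDICES

Write $g_i=\Sigma^{-1/2}x_i$ and $\phi_i=g_ig_i^H-I$. For Hermitian $B$, the variable $\operatorname{tr}(B\phi_i)$ has mean zero and variance $\|B\|_F^2$. Auxiliary symbols are local to each appendix, except that Appendices 5–8 share notation.

Two inequalities from [17] are used. For independent Hermitian $n\times n$ matrices $X_i$ that are respectively centered or positive semidefinite,
$$\mathbb E\Big\|\sum X_i\Big\|\le C\sqrt{\log 2n}\,\Big\|\sum\mathbb EX_i^2\Big\|^{1/2}+C\log(2n)\big(\mathbb E\max\|X_i\|^2\big)^{1/2},\tag{9}$$
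$$\mathbb E\Big\|\sum X_i\Big\|\le C\Big\|\sum\mathbb EX_i\Big\|+C\log(2n)\,\mathbb E\max\|X_i\|.\tag{10}$$

### 1) Proof of Theorem 1

Call $A$ *large* if $n=\#A\ge3N/5$, and put $W_A=\sum_{i\in A}g_ig_i^H$. By Bartlett's decomposition, $\det W_A$ is a product of independent $\mathrm{Gamma}(n-j)$ variables, $0\le j<M$. Hence $F_x(A)-\theta$ is centered, and its cumulant generating function has second derivative
$$\sum_{j<M}\psi'(n-j+\lambda)\le\frac{M}{n-M+\lambda}\le\frac{4M}N,\qquad\lambda\ge-N/4.\tag{11}$$
Apply Chernoff's bound at $\lambda=\pm N/(4\sqrt M)$ and take a union bound. With probability at least $1-2e^{-N}$,
$$|F_x(A)-\theta|\le9\sqrt M\quad\text{for all large }A.\tag{12}$$

For a unit vector $a$, the variable $a^HW_A^{-1}a$ is inverse $\mathrm{Gamma}(n-M+1)$. Its $p$-th moment is at most $(4/N)^p$ for $p=\lfloor N/4\rfloor$. Summing these moments over the large sets and a $1/4$-net of at most $81^M$ vectors gives
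$$\mathbb E\max_{A\text{ large}}\|W_A^{-1}\|\le2(2^N81^M)^{1/p}\,\frac4N\le\frac CN.\tag{13}$$

Let $B$ be the set where $x$ and $y$ differ. Then
$$T_{p,q}(y)\le T_{p-k,q+k}(x)+2\gamma k.\tag{14}$$
Indeed, take $J$ optimal on the right and use $J\cup B$ on the left. A response $J'$ on the left gives the response $J'\cup(B\setminus J)$ on the right. The retained samples agree, and the penalties differ by at most $2\gamma k$. The same inequality holds with $x$ and $y$ exchanged.

Under (12), neither optimizer in (1) benefits from deleting more than $s$ clean samples, because $\gamma s=18\sqrt M$. Thus $T_{p,q}(x)$ has one value for all $p,q\ge s$ with $p+q=4s$. By (14),
$$|T_{2s,2s}(y)-T_{2s,2s}(x)|\le2\gamma k.$$

The squared gradient of $\log\det W_A$ in the Gaussian coordinates is a constant times $\operatorname{tr}W_A^{-1}$. A finite min-max has, almost everywhere, the gradient of one of its entries. The Gaussian Poincaré inequality and (13) give $\operatorname{Var}T_{2s,2s}(x)\le CM/N$. The law of $T_{2s,2s}(x)-\theta$ does not depend on $\Sigma$, so (2) follows.

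For the lower bound, compare $I$ with $e^{-u/\sqrt M}I$. Their log-determinants differ by $u\sqrt M$, and their single-sample Kullback–Leibler divergence is at most $Cu^2$. For $u=c/\sqrt N$, the full samples are within $0.1$ in total variation. For $u=c\varepsilon$, samplewise maximal coupling changes at most $CuN$ samples on average, and hence at most $k$ with probability $0.9$. In either case, no test has both error probabilities at most $0.1$. ∎

### 2) Proof of Lemma 1

Put $\delta_i=d_i-t$, $\Theta=\varepsilon M/\sqrt N$ and $\eta_0=\varepsilon\sqrt M+\Theta^2$. Note that $\Theta\le\varepsilon\sqrt M$. The following are provable:
$$\|\delta\|^2=Nt(1-t)\le2k,\qquad |\delta_i|\le1,\qquad|\delta_i^p|\le d_i+t\quad(p=1,2,3).$$
Let $[\![f]\!]$ be the infimum of the numbers $a$ for which $|f|\le a$ is provable in a fixed, sufficiently large degree. It is a seminorm, bounded by the sum of the absolute coefficients.

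*Reduction to independent samples.* Let $p_j=\operatorname{tr}[(N^{-1}\sum_i\delta_i\phi_i)^j]$. Let $H$ be the projection onto the column space of the matrix with rows $g_i^H$. Then $\operatorname{tr}E^j=\operatorname{tr}[(\operatorname{diag}(\delta)H)^j]$. The Wishart factor in the polar decomposition is independent of $H$. Since $\sum_i\delta_i=0$, its moments give
$$\mathbb E[p_1|H]=\operatorname{tr}E,\qquad \mathbb E[p_2|H]=\operatorname{tr}E^2+\frac{(\operatorname{tr}E)^2}N,$$
$$\mathbb E[p_3|H]=\Big(1+\frac1{N^2}\Big)\operatorname{tr}E^3+\frac{3\operatorname{tr}E\operatorname{tr}E^2}N+\frac{(\operatorname{tr}E)^3}{N^2}.$$
By Jensen's and Markov's inequalities, it suffices to bound the expected seminorms of $p_1$, $p_2-\|\delta\|^2M^2/N^2$ and $p_3$ by $L\eta_0$. The product terms are then bounded successively, using $\eta_0\le N$.

By Gaussian hypercontractivity, outside an event of probability $N^{-C}$, for all $i\ne j$,
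$$|\operatorname{tr}\phi_i|,\ |g_i^Hg_j|,\ \|g_i\|\le L\sqrt M,\qquad|\operatorname{tr}\phi_i^2-M^2|\le LM^{3/2},$$
$$|\operatorname{tr}\phi_i\phi_j|\le LM,\qquad|\operatorname{tr}\phi_i^2\phi_j|\le LM^2,\qquad|\operatorname{tr}\phi_i^3|\le LM^3.$$
Also $\|\sum_i g_ig_i^H\|\le CN$ outside such an event. All quantities below have polynomially bounded moments, so these exceptional events contribute negligibly.

The entrywise bounds control $p_1$ by $L\varepsilon\sqrt M$, and the centered diagonal of $p_2$ by $LkM^{3/2}/N^2$. The terms of $p_3$ with a repeated index contribute at most
$$L(kM^3+k^2M^2)/N^3\le L\Theta^2,$$
because $k\ge M$.

For distinct indices, average over a uniformly random subset $J$. The remaining sums in $p_2$ and $p_3$ are $4$ and $8$ times the average of the sums with first index in $J$ and the other indices outside $J$. Fix $J$ and condition on the samples outside it. Let $\Phi$ be the map $a\mapsto\sum_{j\notin J}a_j\phi_j$, with the Frobenius norm on its range. By (10), $\mathbb E\|\Phi\|^2\le L(N+M^2)$.

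*Quadratic term.* The vectors $(\operatorname{tr}\phi_i\phi_j)_{j\notin J}$, $i\in J$, are independent. Their second-moment matrices have norm $\|\Phi\|^2$, and their squared lengths are at most $LNM^2$. By (10), the matrix they form has expected norm at most $L(N+M\sqrt N)$. Its contribution to $p_2$ is at most $L(\varepsilon+\Theta)$.

*Cubic term.* Restore the terms whose last two indices coincide, at cost $L\Theta^2$. What remains is
$$q=\frac1N\sum_{i\in J}\delta_i\operatorname{tr}(\phi_i\Psi^2),\qquad\Psi=\frac1N\sum_{j\notin J}\delta_j\phi_j.$$
The Cauchy–Schwarz method for odd-order tensors is used, as in [13]. Let $A_i$ be the Gram matrix of the vectors $\phi_jg_i/N$, $j\notin J$, and let $T_i=A_i-\mathbb EA_i$. Restricting $\delta$ to $J^c$ gives $\operatorname{tr}(\phi_i\Psi^2)=\delta^TT_i\delta$, whose conditional second moment is $\operatorname{tr}\Psi^4$. Therefore, provably,
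$$q^2\le\frac{2k}{N^2}\big(N\operatorname{tr}\Psi^4+4k^2\nu\big),\qquad\nu=\Big\|\sum_{i\in J}\big(T_i\otimes T_i-\mathbb E\,T_i\otimes T_i\big)\Big\|.\tag{15}$$

Since $\phi_jg_i=g_j(g_j^Hg_i)-g_i$, the bounds above give $\|A_i\|\le a:=LM/N$. For a unit vector $(V_{jl})$, the quadratic form of $A_i\otimes A_i$ equals
$$N^{-4}\Big\|\Big(\sum_{j,l}V_{jl}\,\phi_j\otimes\phi_l\Big)(g_i\otimes g_i)\Big\|^2.$$
Its expectation is at most $2\|\Phi\|^4/N^4$. Moreover, $\|\mathbb EA_i\|=\|\Phi\|^2/N^2$ and $T_i^2\preceq2a(A_i+\mathbb EA_i)$. Thus $\|\mathbb E\,T_i^2\otimes T_i^2\|\le Ca^2\|\Phi\|^4/N^4$, and (9) gives
$$\mathbb E\nu\le L\Big(\frac{M(N+M^2)}{N^{5/2}}+\frac{M^2}{N^2}\Big).$$

Both $CI+\Psi$ and $CI-\Psi$ are sums of constant positive semidefinite matrices, with coefficients $1$ or $1\pm\delta_j$. Hence $\operatorname{tr}[\Psi(CI-\Psi)\Psi(CI+\Psi)]\ge0$ is provable. It follows that
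$$\operatorname{tr}\Psi^4\le C\operatorname{tr}\Psi^2\le Ck\|\Phi\|^2/N^2.$$
Substitution in (15) yields
$$\mathbb E[\![q]\!]^2\le L(\varepsilon^2+\varepsilon^2\Theta+\Theta^2+\Theta^3)\le L\eta_0^2.\qquad∎$$

### 3) Proof of (6)

Constants here may depend on $\kappa$. With probability at least $0.98$, Lemma 1 holds and $\Sigma/4\preceq S\preceq4\Sigma$. The clean sample then satisfies the program.

The program is polynomially bounded. To bound the certificate variables, reduce the squared polynomials to multilinear form and evaluate the certificates at Boolean points of bounded weight. The proofs below also have polynomially bounded coefficients, so an exponentially accurate numerical solution suffices.

Set $d_i=1$ at replaced indices and $d_i=b_i$ elsewhere. Then (3) holds, so (4) is provable for $E$ and for its analogue $E'$ built from the $u_i'$. Put
$$\rho=1-t\ge4/5,\quad K=S^{-1/2}\Lambda,\quad X=KK^H-I,\quad Y=K^HK-I.$$
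Since $(1-d_i)u_i=(1-d_i)Ku_i'$, one has $\rho I-E=K(\rho I-E')K^H$. Equivalently,
$$\rho X=KE'K^H-E.\tag{16}$$
Until the rounding step, every inequality is a provable one.

*Fourth-order terms.* Call $G$ *bounded* if $G^HG\preceq CI$ and $GG^H\preceq CI$. Call it *small* if, in addition,
$$\|G^HG\|_F^2+\varepsilon\|G\|_F^2\le C\eta.$$
The matrix $K$ is bounded. Let $U$ have rows $u_i^H$, and let $P=E+tI=U^H\operatorname{diag}(d)U$. The matrices $P$, $I-P$ and
$$P-P^2=U^H\operatorname{diag}(d)(I-UU^H)^2\operatorname{diag}(d)U$$
are Gram matrices. Hence $E$ is bounded, and (4) gives
$$\operatorname{tr}E^4\le\operatorname{tr}(E^2P)+t^2\operatorname{tr}E^2=\operatorname{tr}E^3+(t+t^2)\operatorname{tr}E^2\le C\eta.$$
Also $\varepsilon\operatorname{tr}E^2\le C\eta$. Thus $E$, and likewise $E'$, is small.

By Cauchy–Schwarz and
$$\|G_1G_2\|_F^2\le\|G_1^HG_1\|_F^2+\|G_2G_2^H\|_F^2,$$
the trace of a product of four small matrices has real part $O(\eta)$. Smallness is preserved by sums, adjoints and multiplication by bounded matrices. By (16), $X$ is small. So is $Y$, which has the same power traces.

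*Third-order terms.* Let $A,B$ be Hermitian with $A,B\succeq-C\varepsilon I$. Expanding
$$\operatorname{tr}[(A-B)(A+B+2C\varepsilon I)(A-B)]\ge0,$$
and using $\operatorname{tr}(AB^2)\ge-C\varepsilon\operatorname{tr}B^2$, gives
$$-C\varepsilon\operatorname{tr}A^2\le\operatorname{tr}(A^2B)\le\operatorname{tr}A^3+\operatorname{tr}B^3+C\varepsilon(\operatorname{tr}A^2+\operatorname{tr}B^2).\tag{17}$$
The four matrices $E$, $E'$, $K^HEK$ and $KE'K^H$ are small and bounded below by $-C\varepsilon I$. Their cubes have trace $O(\eta)$. For example,
$$\operatorname{tr}[(K^HEK)^3]=\operatorname{tr}[(E+EX)^3]=\operatorname{tr}E^3+O(\eta).$$
By (17), $\operatorname{tr}(A^2B)=O(\eta)$ for any two of them.

Multiplying (16) by $K^H$ and $K$ gives
$$\rho Y=E'-K^HEK+\big(YE'+E'Y+YE'Y-\rho Y^2\big).$$
Consequently $\rho\operatorname{tr}(E'^2Y)$ and $\rho^2\operatorname{tr}(E'Y^2)$ are $O(\eta)$.

Let $f=\operatorname{tr}X-\frac12\operatorname{tr}X^2$. Taking the trace of (16), and of the square of $E=KE'K^H-\rho X$, gives the identity
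$$\begin{aligned}2\rho^2f={}&2\rho(\operatorname{tr}E'-\operatorname{tr}E)+\operatorname{tr}E'^2-\operatorname{tr}E^2\\&+2\operatorname{tr}(E'^2Y)-2\rho\operatorname{tr}(E'Y^2)+\operatorname{tr}(E'YE'Y).\end{aligned}$$
The terms $t(1-t)M^2/N$ in (4) cancel. Thus $|\rho^4f|\le C\eta$. Multiplying these two one-sided inequalities and using $\rho\ge4/5$ gives $f^2\le C\eta^2$. Hence $|\tilde{\mathbb E}f|\le C\eta$.

*Rounding.* Let $\bar X=\tilde{\mathbb E}X$ and $Q=(\bar X^2)^{1/2}$. Positivity of $\tilde{\mathbb E}$ gives
$$\operatorname{tr}Q^3\le\tilde{\mathbb E}\operatorname{tr}(QX^2),\qquad\varepsilon\operatorname{tr}Q^2\le C\eta.$$
Apply (17) with $B=\zeta Q$, where $0<\zeta<1$, and with $A=E$ and $A=KE'K^H$ in turn. By (16),
$$\tilde{\mathbb E}\operatorname{tr}(QX^2)\le C\eta/\zeta+C\zeta^2\operatorname{tr}Q^3.$$
For a small constant $\zeta$, it follows that $\operatorname{tr}Q^3$, $\tilde{\mathbb E}\operatorname{tr}(QX^2)$ and $\tilde{\mathbb E}\operatorname{tr}[Q(X-\bar X)^2]$ are all $O(\eta)$.

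From (5),
$$\hat\theta_1-F_x(\{1,\dots,N\})=\log\det(I+\bar X)-\tfrac12\tilde{\mathbb E}\operatorname{tr}\Big[\big((I+\bar X)^{-1}(X-\bar X)\big)^2\Big].$$
The spectrum of $I+\bar X$ lies in $[1/(16\kappa),16\kappa]$. The first term is therefore $\operatorname{tr}\bar X-\frac12\operatorname{tr}\bar X^2+O(\eta)$. The matrix $G=(I+\bar X)^{-1}-I$ satisfies $\pm G\preceq CQ$ and $G^2\preceq CQ$. Replacing the inverse by $I$ in the second term therefore costs $O(\eta)$. The right side equals $\tilde{\mathbb E}f+O(\eta)=O(\eta)$, and (11) completes the proof. ∎

### 4) Proof of (7)

Let $G$ contain the unreplaced indices with $\|g_i\|^2\le2M$. By (10), (13) and Markov's inequality, the following hold together with probability at least $0.9$:

- $\#G^c\le N/8$.
- $W_A\succeq cNI$ for every large $A$.
- $\sum_i(\|g_i\|^2-M)^2\le CNM$.
- For every Hermitian $B$,
$$\sum_{i\in G}(\operatorname{tr}B\phi_i)^2\le CNv\|B\|_F^2.\tag{18}$$

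The filter maintains $\sum_G(1-w_i)\le\sum_{G^c}(1-w_i)$, which holds initially. To see this, assume the inequality at some pass. The normalized weight $\pi$ of $G^c$ is then at most $1/8$, and at least $5N/8$ indices of $G$ have $w_i\ge1/2$. Hence $S_w\succeq c\Sigma$, and $K=S_w^{-1/2}\Sigma^{1/2}$ has bounded norm.

Fix $\|B\|_F=1$. Let $m$ be the weighted mean of $z_i^HBz_i$ on $G$. By (18), the weighted variance on $G$ is at most $Cv$, and $|m-\operatorname{tr}(BKK^H)|\le C\sqrt v$. The weighted mean over all indices is $\operatorname{tr}B$. Decomposing the variance between $G$ and $G^c$ gives
$$(1-\pi)(m-\operatorname{tr}B)^2\le\pi\sigma^2.$$
Thus $\sum_G\bar w_i\tau_i\le Cv+\sigma^2/8\le\sigma^2/2$ whenever the filter continues, which preserves the inequality.

At termination, these bounds hold for every unit $B$, with $\sigma^2\le C_1v$. Therefore $\Omega=K^HK$ satisfies $\|\Omega-I\|_F^2\le Cv$. Its eigenvalues lie in $[1/(2\kappa M),C]$, so
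$$0\le\operatorname{tr}\Omega-M-\log\det\Omega\le Cv\log(\kappa M).$$
For $i\in G$, the $i$-th entry of the median, minus $\theta$, equals
$$(\|g_i\|^2-M)+(\operatorname{tr}\Omega-M-\log\det\Omega)+\operatorname{tr}[(\Omega-I)\phi_i].$$
By (18), the last term has mean square at most $Cv^2$. More than half of all entries therefore obey (7). ∎

### 5) The planted spectrum

Let $U$ be a Haar $N\times M$ isometry, and let $U_B$ consist of $k$ specified rows. The eigenvalues $\lambda$ of $U_B^HU_B$ form the Jacobi ensemble [18], with density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_iw(\lambda_i),\qquad w(t)\propto t^a(1-t)^b,$$
where $a=k-M$ and $b=N-k-M$. Normalize $w$ to a probability density on $[0,1]$, and let $p_j$ be its orthonormal polynomials. Their recurrence is $tp_j=\alpha_{j+1}p_{j+1}+\beta_jp_j+\alpha_jp_{j-1}$. With $e_j=2j+a+b$,
$$\alpha_j^2=\frac{j(j+a)(j+b)(j+a+b)}{e_j^2(e_j^2-1)},\qquad\beta_j=\frac12+\frac{a^2-b^2}{2e_j(e_j+2)}.$$
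For $j\le2M$, this gives $\alpha_j^2\asymp\varepsilon j/N$ and $\beta_j=\varepsilon+O(M/N)$.

Put $\omega=\sqrt{\varepsilon M/N}$. Then $\omega/\varepsilon=\sqrt{M/k}$ is small and $r=\varrho\varepsilon M\omega^2$. Write the zeros of $p_M$ as $\varepsilon+u_j$. Heine's formula states that
$$\mathbb E\prod_j(z-\lambda_j)=\prod_j(z-\varepsilon-u_j).\tag{19}$$
In particular, $\sum_j u_j=0$. The zeros are the eigenvalues of the $M\times M$ recurrence matrix, so $|u_j|\le C\omega$ and $\sum_j u_j^2\asymp M\omega^2$.

Construct $u^*$ from $u$ in three steps.

1. Replace $r$ entries by $u_+=1-\varepsilon-1/\kappa\in[0.65,1)$.
2. Replace $\lceil r(4/\varepsilon)^3\rceil$ other entries by $-d$, where $d\in[\varepsilon/8,\varepsilon/2]$.
3. Apply an increasing affine map to the rest to restore the first two power sums.

The first two steps replace $O(\varrho M)$ entries. The new entries have sum $O(\varrho M\omega)$ and sum of squares $O(\varrho M\omega^2)$. The affine map therefore exists, is continuous in $d$, and moves each remaining entry by $O(\varrho\omega)$.

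Removing the old entries and moving the rest changes the $p$-th power sum by $O(\varrho Mp(C\omega)^p)$. For every $p\ge3$, this is at most $Cr\sqrt{M/k}\le r/100$. The total change in the third power sum is thus positive at $d=\varepsilon/8$ and negative at $d=\varepsilon/2$. Choose $d$ to make it zero. With $m_p=\sum_j(u_j^*)^p-\sum_ju_j^p$,
$$m_1=m_2=m_3=0,\qquad|m_p|\le2r\quad(p\ge4).\tag{20}$$

Let $\lambda_j^*=\varepsilon+u_j^*\in(0,1-1/\kappa]$ and $\theta^\circ=\sum_j\log(1-\varepsilon-u_j)$. Let $\varphi(u)$ be the cubic Taylor polynomial of $\log(1-\varepsilon-u)$ at zero, minus that function. Then $\varphi(u)\ge u^4/4$ at all the entries, and $\varphi(u_+)\ge\log\kappa-2$. The removed and affinely moved entries change $\sum_j\varphi(u_j)$ by $O(\varrho M\omega^4)$. For large $C_0$, (20) therefore gives
$$\sum_j\log(1-\lambda_j^*)\le\theta^\circ-cr\log\kappa.\tag{21}$$

### 6) The two laws

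Let $n=N-k$, and let $W$ be an independent $M\times M$ standard complex Wishart matrix with $n$ degrees of freedom. Under both laws, the matrix with rows $y_i^H$ is
$$Y=UW^{1/2}.$$
Under $\mathbb P_0$, $U$ is Haar. Under $\mathbb P_1$, choose a uniform $k$-subset $B$ and set
$$U_B=Q_1\operatorname{diag}(\sqrt{\lambda^*})V^H,\qquad U_{B^c}=Q_2\operatorname{diag}(\sqrt{1-\lambda^*})V^H,$$
with independent Haar isometries $Q_1,Q_2$ and a Haar unitary $V$. For fixed $B$, this is the Haar law conditioned on $\lambda=\lambda^*$.

A matrix law invariant under left and right unitary multiplication is determined by the law of its singular values. Under $\mathbb P_1$, the block $Y_{B^c}$ has this invariance. Its squared singular values are the eigenvalues of $\Sigma^{1/2}W\Sigma^{1/2}$, where
$$\Sigma=V\operatorname{diag}(1-\lambda^*)V^H\in\mathcal S_\kappa.$$
It therefore has the law of $n$ clean Gaussian samples with this random covariance. An adversary realizes $\mathbb P_1$ by redrawing the rows in $B$ from their conditional law given $Y_{B^c}$.

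For $\mathbb P_0$, take the polar decomposition $Z=U'W_N^{1/2}$ of a standard $N\times M$ Gaussian matrix. Put $\Sigma_0=U_{B^c}'^HU'_{B^c}$. This matrix is independent of $W_N$, and $W_N^{1/2}\Sigma_0W_N^{1/2}$ has the law of $W$. By the same invariance argument, $\mathbb P_0$ is the law of $N$ clean samples with random covariance $\Sigma_0$. The usual bounds on extreme Wishart eigenvalues give $\Sigma_0\in\mathcal S_4$ with probability tending to one.

By this independence and (11), the cumulant generating function of $\log\det\Sigma_0$ has second derivative at most one on $[0,1]$. By (19), $\log\mathbb E\det\Sigma_0=\theta^\circ$. Hence $\log\det\Sigma_0-\theta^\circ$ is bounded in probability. Together with (21), this proves (i) and (ii), with $\theta_*=\theta^\circ-\sqrt r$.

To prove (iii), let $H=UU^H$, and let $\mathcal P_\ell$ denote the polynomials of degree at most $\ell$ in its entries. Norms of functions below are in $L^2(\mathbb P_0)$. The conditional expectation $\bar f=\mathbb E[f(Y)|H]$ is the same under both laws. It is a polynomial in $U,\bar U$ invariant under right unitary multiplication. By the first fundamental theorem of invariant theory [19], it lies in $\mathcal P_{\lfloor D/2\rfloor}$. Also $\operatorname{Var}_0\bar f\le\operatorname{Var}_0f$.

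For fixed $B$, conditioning an element of $\mathcal P_\ell$ on $\lambda$ gives a symmetric polynomial of degree at most $\ell$. Indeed, this conditioning averages over block-unitary conjugates of a canonical projection. Its nonzero entries are $\lambda_j$, $1-\lambda_j$ and $\sqrt{\lambda_j(1-\lambda_j)}$, and sign changes eliminate odd powers of each square root.

For a partition $\mu$ with at most $M$ parts, define
$$P_\mu(\lambda)=\frac{\det[p_{\mu_i+M-i}(\lambda_j)]}{\det[p_{M-i}(\lambda_j)]}.$$
By Andréief's identity, these polynomials are orthonormal for the Jacobi ensemble. Those with $|\mu|\le\ell$ span the symmetric polynomials of degree at most $\ell$. Write $P_\mu^B(H)$ for $P_\mu$ evaluated at the spectrum of $U_B^HU_B$. Expanding the conditional expectation of $\bar f$ and averaging over $B$ gives
$$|\mathbb E_1f-\mathbb E_0f|\le\sqrt{\operatorname{Var}_0f}\sum_{1\le|\mu|\le D}|P_\mu(\lambda^*)|\,\|\mathbb E_BP_\mu^B\|.\tag{22}$$
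The next two appendices prove, for $|\mu|=\ell\le D$,
$$|P_\mu(\lambda^*)|\le(Cr^{1/4}/\omega)^\ell,\tag{23}$$
$$\|\mathbb E_BP_\mu^B\|\le(C\ell^{5/4}N^{-1/4})^\ell.\tag{24}$$
There are at most $2^\ell$ partitions of $\ell$, and $r/(\omega^4N)=\varrho$. The sum in (22) is thus at most $\sum_{\ell\ge1}[C(\varrho D^5)^{1/4}]^\ell$, which proves (8).

The hypotheses imply that eventually $D\le M/2$ and $D\le\varepsilon^2N$. Both facts are used below.

### 7) Proof of (23)

Let $\chi$ have roots $\lambda^*$ and the same leading coefficient as $p_M$. Put $R=4r^{1/4}$. By (20), for $|z-\varepsilon|\ge R$,
$$\Big|\log\frac{\chi(z)}{p_M(z)}\Big|\le\sum_{p\ge4}\frac{2r}{pR^p}\le1.\tag{25}$$
By interlacing, $p_{j-1}/p_j$ is $\alpha_j$ times the Cauchy transform of a probability measure on $[0,1]$. Hence, for $M/2\le j\le2M$ and $R\le|z-\varepsilon|\le2R$,
$$|p_j(z)/p_{j-1}(z)|\le CR/\omega.\tag{26}$$

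For $0\le i<D$, divide by $\chi$:
$$p_{M+i}=q_i\chi+\sum_{j=0}^{M-1}R_{ij}\,p_{M-1-j}.$$
The quotient $q_i$ is the Cauchy integral of $p_{M+i}/\chi$ over $|z-\varepsilon|=2R$. By (25) and (26), $|q_i|\le C(CR/\omega)^i$ on $|z-\varepsilon|=R$.

Orthogonality gives
$$\int\frac{p_m(t)w(t)}{z-t}\,dt=\frac1{p_m(z)}\int\frac{p_m(t)^2w(t)}{z-t}\,dt.$$
Cauchy's formula then shows, for every polynomial $g$, that
$$\Big|\int gp_mw\Big|\le2\max_{|z-\varepsilon|=R}|g(z)/p_m(z)|.$$
Since $R_{ij}=-\int q_i\chi\,p_{M-1-j}\,w$, it follows that
$$|R_{ij}|\le(CR/\omega)^{i+j+1},\qquad 0\le i,j<D.$$

The degrees in the numerator of $P_\mu$ arise from $\{0,\dots,M-1\}$ by inserting $M+i_1,\dots,M+i_s$ and removing $M-1-j_1,\dots,M-1-j_s$. These are the Frobenius coordinates of $\mu$. They satisfy $\sum_e(i_e+j_e+1)=\ell$ and $s^2\le\ell$. Since $\chi$ vanishes at $\lambda^*$,
$$P_\mu(\lambda^*)=\pm\det[R_{i_ej_{e'}}]_{e,e'\le s}.$$
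The identity extends to repeated roots by continuity. Expanding the determinant and using $s!\le2^\ell$ proves (23). ∎

### 8) Proof of (24)

The top-degree part of $P_\mu$ is $c_\mu s_\mu$, where $s_\mu$ is the Schur polynomial. The coefficient $c_\mu$ is a product of $\ell$ factors $1/\alpha_j$ with $M/2\le j\le2M$. Hence $c_\mu\le(C/\omega)^\ell$.

Put $\Delta=\operatorname{diag}(1_B)-\varepsilon I$. Shifting the eigenvalues changes only lower-degree terms, so
$$P_\mu^B\equiv c_\mu s_\mu(U^H\Delta U)\pmod{\mathcal P_{\ell-1}}.$$
Let $\Pi_\mu$ be the orthogonal projection onto the $\mu$-isotypic part of $(\mathbb C^N)^{\otimes\ell}$. By Schur–Weyl duality [19],
$$s_\mu(U^H\Delta U)=f_\mu^{-1}\operatorname{tr}(\Pi_\mu\Delta^{\otimes\ell}H^{\otimes\ell}),$$
where $f_\mu\ge1$ is the dimension of the corresponding representation of the symmetric group. By the conditioning property in Appendix 6, $P_\mu^B$ is orthogonal to $\mathcal P_{\ell-1}$. With $\mathcal A=\Pi_\mu\mathbb E_B\Delta^{\otimes\ell}$, it follows that
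$$\|\mathbb E_BP_\mu^B\|\le c_\mu\operatorname{dist}\big(\operatorname{tr}(\mathcal AH^{\otimes\ell}),\mathcal P_{\ell-1}\big).\tag{27}$$

Realize $H$ as the projection onto the range of a standard Gaussian $N\times M$ matrix $Z$. Polar decomposition and Wick's formula give
$$\mathbb E[(ZZ^H)^{\otimes\ell}|H]=\sum_{\sigma\in\mathfrak S_\ell}N^{\#\mathrm{cycles}(\sigma)}\,\sigma H^{\otimes\ell}.$$
By the content formula [20], the sum of permutations acts on the range of $\Pi_\mu$ as the scalar
$$[N]_\mu=\prod_{(i,j)\in\mu}(N+j-i)\ge(N/2)^\ell.$$
Thus $g(Z)=\operatorname{tr}[\mathcal A(ZZ^H)^{\otimes\ell}]$ has conditional expectation $[N]_\mu\operatorname{tr}(\mathcal AH^{\otimes\ell})$.

The coefficient tensor of $g$ is $\mathcal A\otimes I_M^{\otimes\ell}$. Its Wick-ordered version has norm at most $\ell!\,M^{\ell/2}\|\mathcal A\|_F$, since the squared norm is a sum of $(\ell!)^2$ pairings. That version differs from $g$ by a polynomial of degree at most $2\ell-2$, whose conditional expectation lies in $\mathcal P_{\ell-1}$. The distance in (27) is therefore at most
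$$(2/N)^\ell\,\ell!\,M^{\ell/2}\|\mathcal A\|_F.$$

For independent uniform $k$-subsets $B,B'$, Bernstein's inequality for sampling without replacement gives
$$\|\mathcal A\|_F^2\le\mathbb E\big(\#(B\cap B')-\varepsilon^2N\big)^\ell\le(C\varepsilon\sqrt{\ell N})^\ell,$$
where $\ell\le\varepsilon^2N$ was used. Substitution in (27) proves (24) and completes the proof of Theorem 3. ∎

### 9) Proof of Proposition 1

The clean vectors $q_i=(|x_{ij}|^2)_{j\le M}$ have mean $\sigma=(\Sigma_{jj})_j$. Their covariance is $(|\Sigma_{jl}|^2)_{jl}\preceq I$. For such vectors under $\varepsilon$-contamination, the polynomial-time mean estimator of [21] satisfies
$$\|\hat\sigma-\sigma\|^2\le C(\varepsilon+M/N)$$
with probability at least $0.999$. Project $\hat\sigma$ onto $[1/\kappa,1]^M$, and set $a_j=1/\hat\sigma_j$. Taylor's formula gives
$$\sum_j\log\sigma_j=\sum_j\log\hat\sigma_j+\langle a,\sigma\rangle-M+O\big(C_\kappa(\varepsilon+M/N)\big).$$

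Write $a=(1/\sigma_j)_j+e$, where $\|e\|\le C_\kappa$. Apply Gaussian hypercontractivity to the fixed vector and Cauchy–Schwarz to $e$. With probability at least $0.995$,
$$\max_i|\langle a,q_i-\sigma\rangle|\le C_\kappa L\sqrt M,\qquad\Big|\frac1N\sum_i\langle a,q_i-\sigma\rangle\Big|\le C_\kappa L\sqrt{M/N}.$$
Estimate $\langle a,\sigma\rangle$ by averaging the observed values $\sum_ja_j|y_{ij}|^2$, after deleting the $k$ largest and the $k$ smallest. Every retained value lies within the range of the clean values. This average therefore differs from the clean average by at most $C_\kappa L\varepsilon\sqrt M$. ∎
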